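\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\dint}{{\rm d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\rm tv}}

\title{Perturbation Bounds for\\ Restricted Approximations\\
via a Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Medina-Aguayo, Rudolf and Schweizer proved that a geometrically ergodic
Markov chain and a sufficiently accurate approximation, confined to a
sublevel set $\{V\leq R\}$ of a Lyapunov function, have $n$-th step
distributions within total variation distance $O(\log R/R)$, uniformly in
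$n$. We give a short, self-contained proof based on a single elementary
comparison inequality. It needs no additional hypothesis and improves the
constant. An example shows that the leading term of the new bound has the
right order. The improvement carries over to the restricted Monte Carlo
within Metropolis algorithm.
\end{abstract}

\section{Introduction}

When the target density in a \emph{Metropolis--Hastings} (MH) algorithm
cannot be evaluated, one may run the algorithm with fresh Monte Carlo
estimates in every step. The resulting \emph{Monte Carlo within Metropolis}
(MCwM) chain is biased, and poor estimates in the tails can make it unstable.
Medina-Aguayo, Rudolf and Schweizer \cite{MRS20} proposed to confine the
chain to a large subset of the state space. They justified this by a general
perturbation theorem for such \emph{restricted approximations},
\cite[Theorem~9]{MRS20}. We address two questions about that theorem:
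\begin{itemize}
\item How much perturbation theory does its proof require?
\item Is the rate it gives the correct one?
\end{itemize}
For the first question, we show that one pointwise inequality, two inductions
and the triangle inequality suffice. The second is answered affirmatively by
an example.

\medskip\noindent\textbf{Perturbation theory.}
Let $p_n$ and $\wt p_n$ be the $n$-th step distributions of two Markov chains
with transition kernels $P$ and $\wt P$ and a common initial distribution.
Suppose that $P$ is $V$-uniformly ergodic with constants $C$ and $\alpha$, and
that $PV\leq\delta V+L$. If $\wt P$ is confined to $\{V\leq R\}$ and is close
there to the restriction of $P$, then \cite[Theorem~9]{MRS20} asserts
\begin{equation}\label{eq:old}
 \tv{p_n-\wt p_n}\leq\frac{33\,C(L+1)\kappa}{1-\alpha}\cdot\frac{\log R}{R},
 \qquad \kappa:=\max\Big\{p_0(V),\frac{L}{1-\delta}\Big\}.
\end{equation}
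The original proof expands $\wt p_n-p_n$ into a telescoping sum and bounds the
one-step error in two different norms. It propagates both bounds with
ergodicity coefficients, interpolates between them, and optimizes the
interpolation exponent.

\medskip\noindent\textbf{A comparison inequality.}
Our proof uses none of these steps. If $u\geq V$, then $\min\{u,R\}$ takes its
largest possible value everywhere outside $\{V\leq R\}$. Suppressing the moves
that leave this set can therefore only lower its expectation, which leads to
\[
 \wt P\min\{u,R\}\leq Pu+\tfrac{1-\delta}{2}\,V\qquad\text{on }\{V\leq R\}.
\]
This inequality delivers both properties that are needed:
\begin{enumerate}
\item \emph{Closeness:} The $m$-step distributions from a point $x$ differ by
at most $2(V(x)+mL)/R$.
\item \emph{Stability:} We have $\wt p_i(V)\leq2\kappa$ for all $i$.
\end{enumerate}
It then suffices, by a classical argument, to compare the chains over the last
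$m\approx\log R/(1-\alpha)$ steps. The outcome is Theorem~\ref{thm:main},
which gives \eqref{eq:old} with $11$ in place of $33(L+1)$.

\medskip\noindent\textbf{Perturbation bounds for MCwM.}
Section~\ref{sec:mcwm} derives the corresponding estimate for restricted MCwM,
under the same condition on the sample size as in \cite{MRS20}. No result from
the literature is used in any of our proofs. The ideas we borrow are
identified in Section~\ref{sec:lit}.

\section{Preliminaries}

Let $G$ be a Polish space. All sets and functions are Borel measurable. For a
transition kernel $P$, a distribution $\mu$ and a bounded or non-negative
function $f$ we write
\[
 \mu(f)=\int_G f\,\dint\mu,\qquad Pf(x)=\int_G f(y)\,P(x,\dint y),\qquad
 \mu P(A)=\mu(P\mathbf 1_A).
\]
Further, $s\wedge t:=\min\{s,t\}$. For $V\colon G\to[1,\infty)$ and
distributions $\mu,\nu$ let $\norm{\mu-\nu}_V:=\int_G V\,\dint\abs{\mu-\nu}$.
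The total variation distance is the case $V=1$, so that, as in \cite{MRS20},
\[
 \tv{\mu-\nu}=\sup_{\abs f\leq1}\abs{\mu(f)-\nu(f)}
 =2\sup_{A}\big(\mu(A)-\nu(A)\big).
\]

\section{Quantitative perturbation bounds}

Fix an ideal transition kernel $P$ with stationary distribution $\pi$ and a
perturbed kernel $\wt P$. For initial distributions $p_0,\wt p_0$ put
$p_n:=p_0P^n$ and $\wt p_n:=\wt p_0\wt P^n$. Ergodicity is required of $P$
alone.

\begin{ass}\label{ass:erg}
The kernel $P$ is \emph{$V$-uniformly ergodic}: there are
$V\colon G\to[1,\infty)$, $C\in[1,\infty)$ and $\alpha\in[0,1)$ with
\[
 \norm{P^n(x,\cdot)-\pi}_V\leq CV(x)\alpha^n,\qquad x\in G,\ n\geq1.
\]
\end{ass}

Since $V\geq1$, integration against a distribution $\mu$ gives
\begin{equation}\label{eq:erg}
 \tv{\mu P^n-\pi}\leq C\mu(V)\alpha^n,\qquad n\geq1.
\end{equation}

\subsection{Lyapunov condition}

The other perturbation theorem of \cite{MRS20}, Theorem~7 there, takes
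stability of $\wt P$ as a hypothesis. It is not needed for restricted
approximations. We include it to show that it, too, can be proved without
ergodicity coefficients, see Appendix~\ref{app:3}.

\begin{thm}\label{thm:lyap}
Suppose that Assumption~\ref{ass:erg} holds and that
$\wt PW\leq\wt\delta W+\wt L$ for some $W\colon G\to[1,\infty)$,
$\wt\delta\in[0,1)$ and $\wt L\in(0,\infty)$. Let
$\varepsilon_{\rm tv},\varepsilon_V\geq0$ satisfy, for all $x\in G$,
\[
 \tv{P(x,\cdot)-\wt P(x,\cdot)}\leq\varepsilon_{\rm tv}W(x),\qquad
 \norm{P(x,\cdot)-\wt P(x,\cdot)}_V\leq\varepsilon_VW(x).
\]
Then, for $r\in(0,1]$, $n\geq1$ and
$\beta_{n,r}:=\sum_{i=0}^{n-1}\wt\delta^{\,i}\alpha^{(n-1-i)r}$, where
$0^0:=1$,
\begin{multline*}
 \tv{p_n-\wt p_n}\leq C\alpha^n\norm{p_0-\wt p_0}_V\\
 +\varepsilon_{\rm tv}^{1-r}\varepsilon_V^{r}\,C^r
 \Big[\wt p_0(W)\beta_{n,r}+\frac{\wt L}{(1-\wt\delta)(1-\alpha)r}\Big].
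\end{multline*}
\end{thm}

\subsection{Restricted approximation}

Let $B_R:=\{x\in G\mid V(x)\leq R\}$. The \emph{restriction} $P_R$ is obtained
from $P$ by rejecting all moves into the complement $B_R^c$:
\[
 P_R(x,A):=P(x,A\cap B_R)+\mathbf 1_A(x)\,P(x,B_R^c).
\]
The accuracy of $\wt P$ is measured by
\[
 \Delta(R):=\sup_{x\in B_R}\frac{\tv{P_R(x,\cdot)-\wt P(x,\cdot)}}{V(x)}.
\]
The hypotheses of our main theorem are exactly those of
\cite[Theorem~9]{MRS20}, and its conclusion implies \eqref{eq:old}.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:erg} holds and that
\begin{equation}\label{eq:drift}
 PV\leq\delta V+L\quad\text{on }G
\end{equation}
for some $\delta\in[0,1)$ and $L\in[1,\infty)$. Let $R\geq\exp(1)$, let
$\wt P(x,B_R)=1$ for all $x\in G$, and let $R\,\Delta(R)\leq(1-\delta)/2$. If
$\wt p_0=p_0$ and $\kappa:=\max\{p_0(V),L/(1-\delta)\}$, then for all $n\geq0$
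\begin{equation}\label{eq:main}
 \tv{p_n-\wt p_n}
 \leq\frac{2L}{1-\alpha}\cdot\frac{\log R}{R}+\frac{(3C+6)\kappa}{R}
 \leq\frac{11\,C\kappa}{1-\alpha}\cdot\frac{\log R}{R}.
\end{equation}
\end{thm}

\begin{proof}
Let $u\geq V$ and $h:=u\wedge R$. Then $0\leq h\leq R$, and $h=R$ on $B_R^c$.
Hence $P_Rh=Ph-(R-h)P(\cdot,B_R^c)\leq Pu$, and therefore
\begin{equation}\label{eq:comp}
 \wt P(u\wedge R)\leq P_Rh+R\,\Delta(R)\,V\leq Pu+\tfrac{1-\delta}{2}\,V
 \qquad\text{on }B_R.
\end{equation}

\emph{Closeness.} Fix a set $A$ and put $f:=R\,\mathbf 1_A$. We claim that
\[
 \wt P^mf\leq u_m:=P^mf+V+mL\qquad\text{on }G,\quad m\geq0.
\]
This is clear for $m=0$, and for every $m$ on $B_R^c$, where
$\wt P^mf\leq R<V$. On $B_R$ the induction step follows from \eqref{eq:comp}
and \eqref{eq:drift}:
\[
 \wt P^{m+1}f\leq\wt P(u_m\wedge R)
 \leq P^{m+1}f+\tfrac{1+\delta}{2}\,V+(m+1)L\leq u_{m+1}.
\]
Integrating against a distribution $\mu$ and taking the supremum over $A$
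gives
\begin{equation}\label{eq:close}
 \tv{\mu\wt P^m-\mu P^m}\leq\frac{2\mu(V)+2mL}{R}.
\end{equation}

\emph{Stability.} As $\wt P$ maps into $B_R$, we have
$\wt PV=\wt P(V\wedge R)$. This is at most $\frac{1+\delta}{2}V+L$ on $B_R$, by
\eqref{eq:comp} with $u=V$, and at most $R<V$ on $B_R^c$. Thus
$\wt p_1(V)\leq p_0(V)+L\leq2\kappa$. For $i\geq1$ we have $\wt p_i(B_R)=1$, so
inductively $\wt p_{i+1}(V)\leq(1+\delta)\kappa+L\leq2\kappa$.

\emph{The last $m$ steps.} Take $m:=\lceil\log R/(1-\alpha)\rceil$, so that
$\alpha^m\leq e^{-(1-\alpha)m}\leq1/R$. For $n>m$ let $\mu:=\wt p_{n-m}$. Then
$\mu(V)\leq2\kappa$, and \eqref{eq:close} and \eqref{eq:erg} yield
\begin{align*}
 \tv{\wt p_n-p_n}
 &\leq\tv{\mu\wt P^m-\mu P^m}+\tv{\mu P^m-\pi}+\tv{\pi-p_0P^n}\\
 &\leq\frac{4\kappa+2mL}{R}+\frac{2C\kappa}{R}+\frac{C\kappa}{R}.
\end{align*}
For $n\leq m$ the same final bound follows from \eqref{eq:close} with $n$
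steps and $\mu=p_0$. Now $mL\leq L\log R/(1-\alpha)+\kappa$ gives the first
inequality in \eqref{eq:main}. The second holds because $L\leq\kappa$,
$C\geq1$ and $\log R\geq1$.
\end{proof}

\begin{rem}\label{rem:main}
Assumption~\ref{ass:erg} entered only through \eqref{eq:erg}, so convergence
in total variation is enough. The coefficient of $\log R/R$ in the first bound
of \eqref{eq:main} does not involve $C$, $\delta$ or $p_0$. If $\alpha>0$, the
choice $m=\lceil\log R/\log(1/\alpha)\rceil$ lowers this coefficient to
$2L/\log(1/\alpha)$.
\end{rem}

\noindent\textbf{Illustrating example.}
Fix $\alpha\in(0,1)$ and $L\geq1$. On $G=\N_0$ let $P$ move deterministically
from $x$ to $\max\{x-1,0\}$, so that $\pi$ is the point mass at $0$. Put
\[
 V(x):=\frac{L}{1-\alpha}\,\alpha^{-x}.
\]
Then \eqref{eq:drift} holds with $\delta=\alpha$. Assumption~\ref{ass:erg}
holds with $C=2$, because $\norm{P^n(x,\cdot)-\pi}_V$ vanishes for $x\leq n$
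and equals $V(x-n)+V(0)\leq2\alpha^nV(x)$ otherwise.

For a large integer $M$ let $R:=V(M)$ and $q:=L/(4R)$. Then
$B_R=\{0,\dots,M\}$ and $P_R=P$ on $B_R$. Let $\wt P$ move from $x\geq1$ to
$(x-1)\wedge M$. From $0$, let it jump to $M$ with probability $q$ and stay at
$0$ otherwise. Then
\[
 R\,\Delta(R)=\frac{2qR}{V(0)}=\frac{1-\delta}{2},
\]
so Theorem~\ref{thm:main} applies. Start both chains at $0$. The ideal chain
never moves, while the perturbed chain is at $0$ at time $M$ if and only if it
has not yet jumped. Since $qM\to0$ as $M\to\infty$,
\[
 \tv{p_M-\wt p_M}=2\big(1-(1-q)^M\big)\sim2qM
 \sim\frac{L}{2\log(1/\alpha)}\cdot\frac{\log R}{R}.
\]
Thus the logarithm cannot be removed. For all such $\alpha$ and $L$, the
coefficient in Remark~\ref{rem:main} is optimal up to a factor of at most $4$.

\subsection{Relationship to earlier perturbation bounds}\label{sec:lit}

Apart from the sharper constants, Theorem~\ref{thm:main} is due to
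\cite{MRS20}, and the proof given there is the only earlier one we know. It
builds on the interpolation argument of Rudolf and Schweizer
\cite[Theorem~3.2]{RS18} and on the telescoping sum used by Mitrophanov
\cite{Mi05}. It also relies on properties of the $V$-norm ergodicity
coefficient, which go back to \cite{HM11,MZZ13}. The case $u=V$ of
\eqref{eq:comp}, a Lyapunov condition for $\wt P$ on $B_R$, already occurs in
that proof, and our stability step streamlines the moment estimate derived
from it there. Our proof of Theorem~\ref{thm:lyap} follows \cite{MRS20} except
that it works with test functions.

Combining a finite-time estimate with ergodicity of the ideal chain is a
classical device, see Shardlow and Stuart \cite{SS00}. The closest version is
that of Herv\'e and Ledoux \cite[Proposition~2.1]{HL14}, who use a logarithmic
number of steps to compare stationary distributions. For stationary
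distributions of truncated stochastically monotone chains, the rate $\log R/R$
goes back to Tweedie \cite{Tw98}. The quantity $(V(x)+mL)/R$ is familiar as
Kushner's bound on the probability of leaving $B_R$ within $m$ steps
\cite{Ku67}, and exit probabilities enter the perturbation bounds of Pillai
and Smith \cite{PS14}.

What we add is the observation that \eqref{eq:comp} holds for every $u\geq V$,
so that the inequality needed for stability also gives closeness. An
adaptation of \cite{HL14} would still need the stability step. In addition, it
would need a one-step estimate of $P-\wt P$ on and off $B_R$, including the
exit probability, and an accumulation of these errors against moments of $V$.
In the induction leading to \eqref{eq:close}, the cap at $R$ accounts for
exits, and the approximation error is absorbed by the slack $(1-\delta)V$ in
\eqref{eq:drift}. This is also why each further step costs only $2L/R$.

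\section{Monte Carlo within Metropolis}\label{sec:mcwm}

For a proposal kernel $Q$ and an acceptance probability
$b\colon G\times G\to[0,1]$ define the transition kernel $M_b$ by
\begin{equation}\label{eq:Mb}
 M_bf(x):=f(x)+\int_G\big(f(z)-f(x)\big)\,b(x,z)\,Q(x,\dint z).
\end{equation}
The MH kernel is $M_a$ with $a:=1\wedge\rho$, where $\rho(x,z)\in[0,\infty)$
is the acceptance ratio for the target $\pi$.

In MCwM an intractable integral at $x$ is replaced by a sample mean. The ratio
$W_N(x)$ of the estimate to the true value is an average of $N$ iid positive
random variables with mean $1$ and standard deviation $s(x)$. The acceptance
ratio is thereby multiplied by
\[
 T_N(x,z):=\frac{W_N(x)}{W_N(z)}\qquad\text{or}\qquad
 T_N(x,z):=\frac{W_N(z)}{W_N(x)},
\]
for \emph{doubly-intractable distributions} and \emph{latent variables},
respectively. The \emph{restricted MCwM algorithm} also rejects every proposal
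outside $B_R$. Its kernel is $M_{\wt a}$ with
\[
 \wt a(x,z):=\mathbf 1_{B_R}(z)\,
 \E\big[1\wedge\big(\rho(x,z)T_N(x,z)\big)\big].
\]
Put $i_N(x):=(\E\,W_N(x)^{-2})^{1/2}$. The following sharpening of
\cite[Corollary~17]{MRS20} covers both settings and is proved in
Appendix~\ref{app:4}.

\begin{cor}\label{cor:mcwm}
Let $P=M_a$ satisfy Assumption~\ref{ass:erg} and \eqref{eq:drift}, and let
$R\geq\exp(1)$. Suppose that $s\leq K_1V^\beta$ and $i_k\leq K_2V^{1-\beta}$
on $B_R$ for some $\beta\in(0,1)$, $k\in\N$ and $K_1,K_2<\infty$, which may
depend on $R$. Put $D_R:=12LK_1K_2$. If $p_0(B_R)=1$ and
\[
 N\geq\max\Big\{k,\ 4\Big(\frac{R\,D_R}{1-\delta}\Big)^2\Big\},
\]
then \eqref{eq:main} holds for $p_n=p_0M_a^n$ and $\wt p_n=p_0M_{\wt a}^n$.
\end{cor}

In particular, if $D_R$ is bounded in $R$ for a fixed $k$, then choosing $R$
proportional to $\sqrt N$ gives an error of order $\log N/\sqrt N$, uniformly
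in $n$.

\appendix
\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:lyap}}\label{app:3}

Let $\abs f\leq1$ and $g_k:=P^kf$. Then $\abs{g_k}\leq1$ for all $k$. Moreover,
$\abs{g_0}\leq CV$, and $\abs{g_k-\pi(f)}\leq C\alpha^kV$ for $k\geq1$. Hence,
for all distributions $\mu,\nu$ and all $k\geq0$,
\begin{equation}\label{eq:test}
 \abs{\mu(g_k)-\nu(g_k)}
 \leq\min\big\{\tv{\mu-\nu},\ C\alpha^k\norm{\mu-\nu}_V\big\}.
\end{equation}
Applied to $\wt P(x,\cdot)$ and $P(x,\cdot)$, together with
$s\wedge t\leq s^{1-r}t^r$, this gives
\[
 \abs{(\wt P-P)g_k}
 \leq\varepsilon_{\rm tv}^{1-r}\varepsilon_V^r\,C^r\alpha^{kr}\,W.
\]
Insert this estimate into the telescoping identity
\[
 \wt p_n(f)-p_n(f)=\big(\wt p_0(g_n)-p_0(g_n)\big)
 +\sum_{i=0}^{n-1}\wt p_i\big((\wt P-P)g_{n-1-i}\big),
\]
and bound the first term on the right by \eqref{eq:test}. Iterating the
Lyapunov condition gives
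$\wt p_i(W)\leq\wt\delta^{\,i}\,\wt p_0(W)+\wt L/(1-\wt\delta)$. Finally,
$\alpha^r\leq1-r(1-\alpha)$ by concavity, so
$\sum_{k\geq0}\alpha^{kr}\leq1/(r(1-\alpha))$. Taking the supremum over $f$
proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:mcwm}}\label{app:4}

We bound $\Delta(R)$ along the lines of \cite[Section~4]{MRS20}. Let
$\wt P(x,\cdot):=M_{\wt a}(x,\cdot)$ for $x\in B_R$ and $\wt P(x,\cdot):=p_0$
otherwise. Then $\wt P(x,B_R)=1$ for all $x$, and
$p_0\wt P^n=p_0M_{\wt a}^n$.

A mean of $N\geq k$ variables is the average of the means over all
$k$-element subsets. Convexity of $t\mapsto t^{-2}$ therefore gives
$i_N\leq i_k$. For $x,z\in B_R$ the Cauchy--Schwarz and Minkowski inequalities
yield
\[
 \E\abs{T_N(x,z)-1}\leq\max\{i_k(x),i_k(z)\}\,\frac{s(x)+s(z)}{\sqrt N}
 \leq\frac{2K_1K_2}{\sqrt N}\max\{V(x),V(z)\}.
\]
For $t\geq0$ we have $a\min\{1,t\}\leq1\wedge(\rho t)\leq a\max\{1,t\}$, and so
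$\abs{\wt a-a}\leq a\,\E\abs{T_N-1}$ on $B_R\times B_R$. The restriction $P_R$
has the form \eqref{eq:Mb} with $b(x,z)=\mathbf 1_{B_R}(z)a(x,z)$. Thus, for
$x\in B_R$,
\begin{align*}
 \tv{P_R(x,\cdot)-\wt P(x,\cdot)}
 &\leq2\int_{B_R}\abs{\wt a(x,z)-a(x,z)}\,Q(x,\dint z)\\
 &\leq\frac{4K_1K_2}{\sqrt N}\big(V(x)+M_aV(x)\big)
 \leq\frac{D_R}{\sqrt N}\,V(x),
\end{align*}
where we used $V+M_aV\leq(2+L)V\leq3LV$. The condition on $N$ now gives
$R\,\Delta(R)\leq(1-\delta)/2$, and Theorem~\ref{thm:main} applies.\qed

\end{document}
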